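\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The group theoretic obstruction to equivariant Pyragas control\\ of periodic orbits with finite symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivariant Pyragas control is built from a set $S$ of spatio-temporal symmetries of the periodic solution that it should stabilize. We determine which sets $S$ suffice, for any finite group and any nondegenerate solution, of arbitrary amplitude. The control may act on all variables, has equivariant gains, and uses finitely many delays, including latencies. With state dependent gains, stabilization is possible if and only if $S$ fixes no nonzero vector in any nontrivial absolutely irreducible representation that occurs an odd number of times among the Floquet modes with real multipliers greater than one. For a residual set of equivariant vector fields, the same criterion holds for constant real scalar gains. For rotating waves of Landau type systems and complex scalar gains, we obtain a different exact criterion, in terms of a plane algebraic set. Finally, for a cube of Van der Pol oscillators near onset, exactly 25 of the 55 unstable branches listed by Balanov, Hooton, Krawcewicz and Rachinskii can be stabilized by identical delayed self-feedback at each oscillator. These include the ${}^+D_3$ branches, for which we also prove the conjectured failure of the control proposed by those authors.
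\end{abstract}

\section{Introduction}

An unstable $T$-periodic solution $x_*$ of an autonomous system
\begin{equation}\label{ode}
\dot x=f(x),\qquad x\in V=\R^N,
\end{equation}
can be made observable by a feedback that vanishes on $x_*$. Such a feedback is called \emph{non-invasive}. The standard example is the control $K(x(t-T)-x(t))$ of Pyragas \cite{Pyr}. In periodically forced systems, it cannot stabilize a hyperbolic solution with an odd number of real Floquet multipliers greater than one \cite{Nak}. In autonomous systems, this odd number limitation is false \cite{Fie07} and survives only as a restriction on the gain $K$ \cite{HA}.

Suppose that $f$ commutes with a finite group $\Gamma$ and that $hx_*(t-\theta_h)=x_*(t)$ for some $h\in\Gamma$. Then the \emph{equivariant Pyragas control}
\begin{equation}\label{epc}
K\big(hx(t-\theta_h)-x(t)\big)
\end{equation}
is non-invasive too \cite{Fie10,PBS,SB}, and so is a sum of such terms over a set $S$ of symmetries \cite{Sch}. In a network, $h$ permutes the oscillators. Each element of $S$ therefore requires additional connections between them, and in general it breaks the symmetry of the system. This leads to a basic question: \emph{which sets $S$ suffice for stabilization?}

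The question has mostly been studied near a Hopf point, by exchange of stability. That method requires the chosen symmetries to single out one pair of critical eigenvalues. Postlethwaite, Brown and Silber \cite{PBS} found that one symmetry is not always enough for this. Balanov, Hooton, Krawcewicz and Rachinskii \cite{BHKR} stated the corresponding dimension condition for a set $S$. Using real scalar gains, they stabilized all but one of the unstable symmetry types in their list for a cube of Van der Pol oscillators. They attributed the exception, ${}^+D_3$, to a violation of the dimension condition at zero coupling, and conjectured that the failure persists for weak coupling.

Away from bifurcations, Hooton, Kravetc and Rachinskii \cite{HKR} obtained a necessary inequality for the gain in \eqref{epc}. De Wolff \cite{dW} proved that a scalar gain suffices for a hyperbolic solution whose unstable twisted multipliers lie in $(-e^2,-1)$. De Wolff and Schneider \cite{dWS} showed that the original Pyragas control with a scalar gain fails as soon as one real multiplier exceeds one. Without symmetry, Sieber \cite{Sie} proved generic stabilizability by a single input with an impulsive, state dependent gain. His controllability hypothesis excludes the multiple eigenvectors that symmetry can force.

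In this paper, we answer the question for controls with equivariant gains that may act on all variables. We allow several delays, as in \cite{SSG}, and latencies, which were used in \cite{FS} to stabilize odd number orbits. The obstruction turns out to be a parity. Each nontrivial absolutely irreducible representation of the symmetry group of $x_*$ obeys its own odd number limitation, unless $S$ fixes no nonzero vector in it. For a nondegenerate solution and state dependent gains, there is no other obstruction (Theorem \ref{T1}). For generic equivariant systems, there is no other obstruction even with constant real scalar gains (Theorem \ref{T2}). In particular, for groups of odd order the control need not use any symmetry.

Landau type systems have an additional continuous symmetry and are not generic. For their rotating waves and complex scalar gains we find another exact criterion, which exhibits an obstruction of a different kind (Theorem \ref{T3}). For the Van der Pol cube near onset, we decide which branches can be stabilized with $S=\emptyset$, and we prove the conjecture of \cite{BHKR} for the controls used there (Theorem \ref{T4}).

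The proofs rest on the fact that the characteristic equation needs to be controlled only on the positive real axis. This is analogous to the parity interlacing criterion of linear control theory \cite{YBL}. The underlying relation between delayed and proportional feedback at real multipliers was used as a design rule in \cite{PN}.

Section \ref{S2} describes the symmetries of Floquet modes and the Van der Pol cube. The results are stated in Section \ref{S3} and proved in Section \ref{S4}. Section \ref{S5} contains conclusions, and the Appendix contains two perturbation lemmas.

\section{Uncontrolled system}\label{S2}

Let a finite group $\Gamma$ act orthogonally on $V$. Denote by $\mathcal X$ the space of $\Gamma$-equivariant $C^\infty$ vector fields, with the topology of locally uniform convergence of all derivatives. Let $x_*$ be a nonconstant periodic solution of \eqref{ode}, $f\in\mathcal X$, with minimal period $T$. It is \emph{nondegenerate} if its Floquet multiplier $1$ is algebraically simple.

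Let $H\le\Gamma$ be the group that maps the trajectory of $x_*$ to itself. Each $h\in H$ has a unique shift $\theta_h\in[0,T)$ with $hx_*(t-\theta_h)=x_*(t)$. Put
\[
X=L^2(\R/T\Z;V),\qquad (Z_sp)(t)=p(t-s),\qquad \hat h=hZ_{\theta_h}.
\]
The operators $\hat h$ define an orthogonal action of $H$ on $X$. For $S\subset H$, we denote by $X^S$ the subspace fixed by all $\hat h$, $h\in S$. Thus $X^\emptyset=X$.

A periodic matrix function $C$ will be called \emph{compatible} if $hC(t-\theta_h)h^{-1}=C(t)$ for all $h\in H$. The function $A(t)=Df(x_*(t))$ is compatible, so the operator
\[
\cL=\frac{d}{dt}-A(t)
\]
commutes with $H$. The number $e^{\lambda T}$ is a Floquet multiplier exactly when $\lambda$ is an eigenvalue of $-\cL$, and the multiplicities agree. Let $E^+\subset X$ be the sum of the generalized kernels of $\cL+\lambda$ over real $\lambda>0$. This is a real representation of $H$, whose dimension is the number of real multipliers greater than one.

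We call a real irreducible representation $U$ of $H$ \emph{odd} if it is nontrivial, is absolutely irreducible, and has odd multiplicity in $E^+$.

Our example is the system from \cite{BHKR},
\begin{equation}\label{vdp}
\ddot x=(\alpha-x^2)\dot x-x+\frac a2\Delta\dot x,\qquad x\in\R^8,\quad a>0.
\end{equation}
The components are indexed by the vertices $v\in\{\pm1\}^3$ of a cube, products are componentwise, and $(\Delta x)_v=\sum_{v'\sim v}(x_{v'}-x_v)$. The group $\Gamma=\Z_2\times O_4$ is generated by $x\mapsto-x$ and the symmetries of the cube.

Let $W_k\subset\R^8$, $k=0,\dots,3$, be spanned by the products of $k$ distinct coordinates of $v$. Since $\Delta=-2k$ on $W_k$, a Hopf bifurcation occurs at $\alpha=ka$. For $k=0,1,2,3$, respectively, we write $\xi\in W_k\otimes\CC$ as
\[
z,\qquad \sum_j z_jv_j,\qquad v_1v_2v_3\sum_j z_jv_j,\qquad zv_1v_2v_3 .
\]
In these coordinates, the projection of $|\xi|^2\xi$ onto $W_k\otimes\CC$ is $\Psi(z)=|z|^2z$ for $k=0,3$, and
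\begin{equation}\label{Psi}
\Psi_j(z)=2|z|^2z_j+(z_1^2+z_2^2+z_3^2)\bar z_j-2|z_j|^2z_j\qquad\text{for }k=1,2.
\end{equation}

\begin{table}[ht]
\caption{The 56 branches of \eqref{vdp}, with the notation of \cite{BHKR} for their symmetries.}\label{tab}
\centering\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Symmetry & $k$ & $z$ & $\hat\alpha$ & Branches for each $k$\\
\hline
${}^+S_4$, ${}^-S_4^-$ & $0,3$ & $1$ & $1$ & 1\\
${}^-D_3^z$, ${}^+D_3$ & $1,2$ & $(1,1,1)$ & $7$ & 4\\
${}^-\Z_3^t$, ${}^+\Z_3^t$ & $1,2$ & $(1,e^{2\pi i/3},e^{4\pi i/3})$ & $4$ & 8\\
${}^-D_2^d$, ${}^+D_2^d$ & $1,2$ & $(1,1,0)$ & $4$ & 6\\
${}^-D_4^z$, ${}^+D_4^d$ & $1,2$ & $(1,0,0)$ & $1$ & 3\\
${}^-\Z_4^c$, ${}^+\Z_4^c$ & $1,2$ & $(1,i,0)$ & $2$ & 6\\
\hline
\end{tabular}
\end{table}

Each vector $z$ in Table \ref{tab} spans the fixed space of its isotropy group in $\Gamma\times S^1$, and $\Psi(z)=\hat\alpha z$. The equivariant Hopf theorem \cite[Ch.~XVI]{GSS} gives a unique branch with this symmetry. In terms of its amplitude $r$, the equation for the first harmonic is $(i\omega-i/\omega-\alpha+ka)z+r^2\Psi(z)=O(r^4)$. Hence
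\begin{equation}\label{branch}
x_*=r(\xi e^{i\omega t}+\bar\xi e^{-i\omega t})+O(r^3),\qquad \alpha=ka+\hat\alpha r^2+O(r^4),\qquad \omega=1+O(r^4).
\end{equation}
Near onset, only the branch with $k=0$ is stable.

\section{Main Results}\label{S3}

An \emph{equivariant gain} is a smooth matrix function with $K(\gamma x)=\gamma K(x)\gamma^{-1}$ for $\gamma\in\Gamma$. Given $S\subset H$, an \emph{$S$-control} is a finite sum added to \eqref{ode} as follows:
\begin{equation}\label{control}
\dot x=f(x)+\sum_j K_j(x(t))\big(h_jx(t-s_j-\tau_j)-x(t-s_j)\big).
\end{equation}
Here the $K_j$ are equivariant gains, $h_j\in S\cup\{e\}$, $s_j,\tau_j\ge0$, and $\tau_j\equiv\theta_{h_j}\pmod T$. The numbers $s_j$ are the latencies. The control is \emph{scalar} if $K_j=b_jI$ with real constants $b_j$.

Every $S$-control vanishes on $x_*$. An $\emptyset$-control preserves the whole group $\Gamma$, and a scalar $\emptyset$-control feeds back to each variable only its own past.

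We say that the control \emph{stabilizes} $x_*$ if the multiplier $1$ of $x_*$ in \eqref{control} is algebraically simple and all other multipliers lie in the open unit disc. This implies orbital asymptotic stability \cite[Ch.~10]{HVL}.

\begin{theorem}\label{T1}
Let $x_*$ be nondegenerate and $S\subset H$. Some $S$-control stabilizes $x_*$ if and only if
\begin{equation}\label{P}
\text{no odd representation of $H$ contains a nonzero vector fixed by every element of $S$.}\tag{P}
\end{equation}
If \eqref{P} fails, then every $S$-control leaves a real multiplier greater than one.
\end{theorem}

For $S=\emptyset$, condition \eqref{P} says that there are no odd representations.

\begin{theorem}\label{T2}
There is a residual set $\mathcal R\subset\mathcal X$ with the following property. Let $f\in\mathcal R$, let $x_*$ be any nondegenerate periodic solution of \eqref{ode}, and let $S\subset H$. Then some scalar $S$-control stabilizes $x_*$ if and only if \eqref{P} holds.
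\end{theorem}

\begin{corollary}\label{C}
\begin{itemize}
\item[(a)] If $f\in\mathcal R$, $x_*$ is nondegenerate and $S$ generates $H$, then some scalar $S$-control stabilizes $x_*$.
\item[(b)] If $|\Gamma|$ is odd and $f\in\mathcal R$, then each nondegenerate periodic solution is stabilized by some scalar $\emptyset$-control.
\item[(c)] If $|\Gamma|$ is even, then, for a suitable $V$, a nonempty open set of fields in $\mathcal X$ has a nondegenerate periodic solution that no $\emptyset$-control stabilizes.
\end{itemize}
\end{corollary}

Next, consider Landau type systems: $V=\CC^n$, the group $\Gamma$ is unitary, and $f(e^{i\phi}x)=e^{i\phi}f(x)$. For a rotating wave $x_*=e^{i\omega t}\xi$, $\omega>0$, the Jacobian in the rotating frame is the real-linear map $L=Df(\xi)-i\omega$. It preserves the complex subspace
\[
V_S=\{\eta:\ h\eta=e^{i\omega\theta_h}\eta\ \text{ for all }h\in S\}.
\]
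Let $\Sigma_S$ be the set of $\mu\in\CC$ for which $\eta\mapsto\mu\eta-L\eta$ is singular on $V_S$. This is the spectrum of a real-linear operator in the sense of \cite{HN}. It is a compact real algebraic set, and it contains $0$ because $L(i\xi)=0$.

\begin{theorem}\label{T3}
A nondegenerate rotating wave is stabilized by some $S$-control with constant complex scalar gains if and only if $0$ lies on the boundary of the unbounded component of $\CC\setminus\Sigma_S$.
\end{theorem}

\begin{remark}
If $\dim_\CC V_S=1$, then $L\eta=p\eta+q\bar\eta$ on $V_S$. The set $\Sigma_S$ is the circle $|\mu-p|=|q|$, so the criterion holds. In higher dimensions it can fail. Take the trivial group and the wave $(e^{it},0)$ of
\[
\dot x_1=(1+i-|x_1|^2)x_1,\qquad \dot x_2=ix_2+3x_1^2\bar x_2 .
\]
Here $\det_\R(\mu-L)=(|\mu+1|^2-1)(|\mu|^2-9)$. This determinant is negative on the circle $|\mu|=5/2$, whereas it is always positive on the unbounded component. Thus the criterion fails, although \eqref{P} holds, and this persists under small $S^1$-equivariant perturbations. In particular, genericity cannot be dropped from Theorem \ref{T2}.
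\end{remark}

\begin{theorem}\label{T4}
Fix $a>0$, and consider the branches of Table \ref{tab} for sufficiently small $\alpha-ka>0$.
\begin{itemize}
\item[(a)] Each of the 25 solutions of types ${}^-S_4^-$, ${}^-D_3^z$, ${}^+D_3$, ${}^\pm\Z_3^t$ is stabilized by adding to \eqref{vdp} a finite sum
\[
\sum_j b_j\big(\dot x(t-s_j-\tau_j)-\dot x(t-s_j)\big),\qquad b_j\in\R,\quad s_j\in\{0,T/4\},\quad \tau_j\in T\mathbb N,
\]
which depends on $a$, $\alpha$ and the type.
\item[(b)] No $\emptyset$-control stabilizes any of the 30 solutions of types ${}^\pm D_2^d$, ${}^-D_4^z$, ${}^+D_4^d$, ${}^\pm\Z_4^c$.
\item[(c)] For each fixed $b\ge0$, the two controls of \cite{BHKR},
\[
b\big(P\dot x(t)-\dot x(t)\big)\qquad\text{and}\qquad b\big(-P\dot x(t-T/2)-\dot x(t)\big),
\]
leave the ${}^+D_3$ branch unstable near onset. Here $P$ is the average of the vertex permutations that fix the solution.
\end{itemize}
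\end{theorem}

Thus the controls of \cite{BHKR} fail for ${}^+D_3$ at every coupling strength, but the symmetry of this branch does not obstruct stabilization.

\section{Proofs}\label{S4}

Substituting $e^{\lambda t}p(t)$, with $T$-periodic $p$, into the linearization of \eqref{control} gives $\cQ(\lambda)p=0$, where
\begin{equation}\label{Q}
\cQ(\lambda)=\cL+\lambda+\sum_j e^{-\lambda s_j}K_jZ_{s_j}\big(I-e^{-\lambda\tau_j}\hat h_j\big).
\end{equation}
In operator formulas, $K_j$ means multiplication by the compatible function $K_j(x_*(t))$. Thus $e^{\lambda T}$ is a multiplier if and only if $\cQ(\lambda)$ has a nontrivial kernel.

Any sum of $d/dt$ and a bounded operator is Fredholm of index zero from the Sobolev space $\mathbb H^1$ to $X$, so it is invertible if it is injective. The same holds on $X^S$ for operators commuting with $H$. Operator norms are taken in $X$, and spaces are complexified when necessary.

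\subsection{From real paths to controls}

\begin{lemma}\label{L1}
Let $\beta,s_j\ge0$, let $K_j$ be equivariant gains, and let $b_j\in C([0,1];\R)$. Put
\[
\cP(\lambda,w)=\cL+\lambda+\beta\sum_{h\in S}\big(I-e^{-\lambda\theta_h}\hat h\big)+w\sum_jb_j(w)e^{-\lambda s_j}K_jZ_{s_j}.
\]
Assume that
\begin{itemize}
\item[(i)] $\dim\ker\cP(0,0)=1$ and $\|\cP(0,w)^{-1}\|\le C/w$ for $0<w\le1$;
\item[(ii)] $\cP(\lambda,1)$ is invertible for $\Re\lambda\ge0$.
\end{itemize}
Then there are real polynomials $q_j$ with $q_j(1)=0$ such that $x_*$ is stabilized by
\begin{equation}\label{u}
\beta\sum_{h\in S}\big(hx(t-\theta_h)-x(t)\big)-\sum_jK_j(x(t))\,\big(q_j(Z_T)x\big)(t-s_j).
\end{equation}
\end{lemma}

Since $q_j$ is a linear combination of the polynomials $z^l-1$, the expression \eqref{u} is an $S$-control.

\begin{proof}
It suffices to consider $\lambda$ in $\Omega=\{\Re\lambda\ge0,\ |\Im\lambda|\le\pi/T\}$. The inverse in (ii) is continuous and tends to zero as $\Re\lambda\to\infty$, so it is bounded on $\Omega$. By the Neumann series, (i) and (ii) survive uniformly small changes of the $b_j$. We may therefore assume that the $b_j$ are polynomials.

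By the analytic Fredholm theorem, $w\cP(0,w)^{-1}$ is meromorphic in $w$. By (i), it is bounded on a bounded complex neighbourhood $\mathcal U$ of $[0,1]$. Moreover, $\|\cP(\lambda,w)-\cP(0,w)\|=O(|\lambda|)$ uniformly on $\Omega\times\mathcal U$. Hence there are $\kappa,\delta_1>0$ such that, for $\lambda\in\Omega\setminus\{0\}$,
\begin{align}
&w\in\mathcal U,\ |w|\ge\kappa|\lambda| &&\Longrightarrow\quad \|\cP(\lambda,w)^{-1}\|\le C'/|\lambda|,\label{near}\\
&|w-1|<\delta_1 &&\Longrightarrow\quad \cP(\lambda,w)\text{ is invertible}.\label{far}
\end{align}

Let $\phi(\zeta)=1-(1+\zeta)^{-\nu}$ with $0<\nu<1$. For $\Re\zeta\ge0$, its values lie within distance $\nu\pi/2$ of $[0,1]$. Fix $\nu$ so small that they lie in a compact subset of $\mathcal U$. In this half-plane, $\phi$ has only the simple zero $\zeta=0$ and tends to $1$ at infinity. Therefore, for some $m>0$,
\[
|\phi(\zeta)|\ge m\min(1,|\zeta|),\qquad m\min(1,|\lambda|)\le|1-e^{-\lambda T}|\le\min(2,T|\lambda|)\quad(\lambda\in\Omega).
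\]
Fix $\delta\in(0,1)$ with $2\kappa\delta\le m$, and put $\sigma_\eps(z)=\phi((1-z)/\eps)$. For a sufficiently small $\eps>0$ and all $\lambda\in\Omega$,
\[
|\sigma_\eps(e^{-\lambda T})|\ge2\kappa|\lambda|\quad\text{if }|\lambda|\le\delta,\qquad
|\sigma_\eps(e^{-\lambda T})-1|<\delta_1/2\quad\text{if }|\lambda|\ge\delta .
\]
The function $\sigma_\eps(z)/(1-z)$ is holomorphic for $|z|<1+\eps$ and has real Taylor coefficients. Replacing it by a Taylor polynomial of high degree, we get a real polynomial $\sigma$ with $\sigma(1)=0$. The number $w=\sigma(e^{-\lambda T})$ then satisfies the hypothesis of \eqref{near} for $|\lambda|\le\delta$, and that of \eqref{far} for $|\lambda|\ge\delta$.

Put $q_j=\sigma\cdot(b_j\circ\sigma)$. For the control \eqref{u}, we have $\cQ(\lambda)=\cP(\lambda,\sigma(e^{-\lambda T}))$. This operator is invertible on $\Omega\setminus\{0\}$, and $\ker\cQ(0)$ is spanned by $\dot x_*$.

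If the multiplier $1$ were not algebraically simple, the linearization would have a solution $t\dot x_*+p$ with periodic $p$. This means that $\cQ'(0)\dot x_*+\cQ(0)p=0$. Then $\cQ(\lambda)(\dot x_*+\lambda p)=O(\lambda^2)$, which contradicts \eqref{near} as $\lambda\downarrow0$.
\end{proof}

For a nondegenerate solution, call real numbers $c_0,c_1$ \emph{end values} if $0<|c_0|<1$, zero is the only eigenvalue of $\cL$ in the disc $|\lambda|\le|c_0|$, and $c_1>\max(1,\|A\|)$. An \emph{admissible path} is a family of operators
\[
B(w)=c(w)I+\sum_lK_lG_l(w),\qquad 0\le w\le1,
\]
of the following form. The real function $c$ is continuous, and $c(0),c(1)$ are end values. The $K_l$ are finitely many equivariant gains. Each $G_l(w)$ is a convolution with a real trigonometric polynomial of bounded degree, depends continuously on $w$, and vanishes for $w=0,1$.

\begin{lemma}\label{L2}
Suppose that $\cL+B(w)$ is invertible on $X^S$ along an admissible path. Then $x_*$ is stabilized by an $S$-control whose gains are real multiples of $I$ and the $K_l$.
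\end{lemma}

\begin{proof}
Replace each convolution by its Riemann sum with $Q$ equally spaced nodes. For large $Q$, this replaces its Fourier multiplier by the $Q$-periodic extension. The error is $O(1/Q)$ as an operator from $\mathbb H^1$ to $X$, uniformly in $w$, so invertibility is preserved.

Precede the path by the straight segment from $0$ to $c_0I$, and reparametrize linearly. The new path has the form $\tilde B(w)=w\sum_jb_j(w)K_jZ_{s_j}$ with continuous $b_j$. At $w=1$, only the term $c_1I$ has a nonzero coefficient. Since zero is a simple eigenvalue of $\cL$, condition (i) of Lemma \ref{L1} holds on $X^S$ for every $\beta$.

The orthogonal complement of $X^S$ is invariant under $\cP(0,w)$. For $p$ in this complement, the average of $p$ over the group generated by $S$ is zero. Hence $\|p\|\le|H|\max_{h\in S}\|p-\hat hp\|$, and
\[
\sum_{h\in S}(p-\hat hp,p)_X=\frac12\sum_{h\in S}\|p-\hat hp\|^2\ge\frac{\|p\|^2}{2|H|^2}.
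\]
For large $\beta$, it follows that $(\cP(0,w)p,p)_X\ge\|p\|^2$ on the complement for all $w$. This proves (i). Condition (ii) follows from $\Re(\cP(\lambda,1)p,p)_X\ge(c_1-\|A\|)\|p\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\textbf{Step 1: necessity.} We use the Leray--Schauder index \cite[\S8]{Dei}. If $\mathcal C$ is a compact real operator and $I-\mathcal C$ is invertible, the index of $I-\mathcal C$ is $(-1)^m$, where $m$ is the total algebraic multiplicity of the eigenvalues of $\mathcal C$ in $(1,\infty)$. The index is constant along continuous paths of such operators.

Let $U$ be odd, and let $\eta\in U\setminus\{0\}$ be fixed by $S$. Put
\[
Y=\{\iota\eta:\ \iota\in\operatorname{Hom}_H(U,X)\}.
\]
Since the orbit of $\eta$ spans $U$, the map $\iota\mapsto\iota\eta$ is an isomorphism onto $Y$, and $Y$ is closed. This subspace lies in $X^S$ and is invariant under all bounded operators commuting with $H$. Since $U$ is nontrivial, $\dot x_*\notin Y$, so $\cL$ is invertible on $Y$. Since $U$ is absolutely irreducible, $\dim(Y\cap E^+)=\dim\operatorname{Hom}_H(U,E^+)$ equals the multiplicity of $U$ in $E^+$, which is odd.

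On $Y$, formula \eqref{Q} reads $\cQ(\lambda)=\cL+\lambda+R(\lambda)$, where $R$ is uniformly bounded for $\lambda\ge0$ and $R(0)=0$. For large $c$, consider
\[
(\cL+c)^{-1}\cQ(\lambda)=I-(\cL+c)^{-1}\big(c-\lambda-R(\lambda)\big),\qquad 0\le\lambda\le c.
\]
At $\lambda=c$, the compact part has norm less than one, so the index is $1$. At $\lambda=0$, the index is $(-1)^{\dim(Y\cap E^+)}=-1$. Hence $\cQ(\lambda)$ has a nontrivial kernel for some $\lambda\in(0,c)$.

\medskip
\textbf{Step 2: a path of finite rank operators.} Let $\Pi_M$ be the projection of $X$ onto the space $X_M$ of trigonometric polynomials of degree at most $M$. Let $\mathcal F_M$ be the space of operators $F=\Pi_MF\Pi_M$ that commute with $H$.

\begin{lemma}\label{L3}
If \eqref{P} holds, there are end values $c_0,c_1$, an integer $M$, and a continuous path $F(w)\in\mathcal F_M$ with $F(0)=F(1)=0$, such that $\cL+c(w)-F(w)$ is invertible on $X^S$. Here $c(w)=(1-w)c_0+wc_1$.
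\end{lemma}

\begin{proof}
Let $E$ be the sum of the generalized kernels of $\cL+\lambda$ over real $\lambda>c_0$. Then $E=E^+$ if $c_0>0$, and $E=E^+\oplus\R\dot x_*$ if $c_0<0$. Choose the sign of $c_0$ so that the trivial representation has even multiplicity in $E$.

Write $E=E'\oplus E''$, where $E'$ is the sum of the isotypic components that meet $X^S$ nontrivially and $E''$ is the sum of the others. By \eqref{P}, all absolutely irreducible representations have even multiplicity in $E'$. Every other irreducible representation has an invariant complex structure. Hence there is an operator $J$ on $E'$ that commutes with $H$ and satisfies $J^2=-I$.

On $E'$, the eigenvalues of $\cL+c_0$ are negative and those of $\cL+c_1$ are positive. Join $\cL+c_0$ to $-I$ by a segment, $-I$ to $I$ by $-e^{\phi J}$, $0\le\phi\le\pi$, and $I$ to $\cL+c_1$ by a segment. This gives a path $\Lambda(w)$ of invertible operators on $E'$ commuting with $H$. On $E''$, put $\Lambda(w)=\cL+c(w)$.

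Let $F(w)=(\cL+c(w)-\Lambda(w))\Pi_E$, where $\Pi_E$ is the spectral projection onto $E$. The operator $\cL+c(w)-F(w)$ is invertible on $\ker\Pi_E$ and on $E'\supset E\cap X^S$, hence on $X^S$. Finally, $\Pi_MF(w)\Pi_M\to F(w)$ in norm, uniformly in $w$. So we may replace $F(w)$ by $\Pi_MF(w)\Pi_M$ with large $M$.
\end{proof}

\textbf{Step 3: sufficiency.} Write $(F(w)p)(t)=\int_0^Tk_w(t,s)p(t-s)\,ds$, where $k_w$ is a real matrix trigonometric polynomial. Since $F(w)$ commutes with $H$, each function $k_w(\cdot,s)$ is compatible. Expand it in a basis $K_l(t)$ of the compatible trigonometric polynomials of degree at most $2M$. By Lemma \ref{A2}(a), each $K_l(t)$ is the restriction of an equivariant gain to $x_*$. Thus $c(w)I-F(w)$ is an admissible path, and Lemma \ref{L2} applies. \qed

\subsection{Proof of Theorem \ref{T2}}

Necessity follows from Theorem \ref{T1}. For sufficiency, the path $F(w)$ has to be produced by scalar operators. We add to $A$ a small term that couples the low harmonics to a few high ones. A scalar control can tune these high harmonics close to resonance, and their response then acts on the low harmonics as $F(w)$.

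\medskip
\textbf{Step 1: reduction to a density statement.} A nondegenerate periodic solution continues to nearby fields $\tilde f\in\mathcal X$, and the continuation is locally unique up to a time shift. By uniqueness and the finiteness of $\Gamma$, the group $H$ and the ratios $\theta_h/T$ do not change. The space $\mathcal X\times V\times\R$ of fields, initial points and periods is second countable. Hence countably many such local families contain all nondegenerate periodic solutions of all fields.

Fix one family and a set $S$. The fields whose solution is stabilized by a scalar $S$-control form an open set $\mathcal O$. Indeed, after rescaling time by the period, we can keep the delays and gains fixed. The monodromy operator is then norm continuous in $\tilde f$, has a compact power, and always has the eigenvalue $1$.

We shall prove that \emph{if \eqref{P} holds for $f$, then $f\in\overline{\mathcal O}$}. The exceptional fields then lie in the nowhere dense set $\overline{\mathcal O}\setminus\mathcal O$. Removing these sets for all families and all $S$ leaves a residual set $\mathcal R$.

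\medskip
\textbf{Step 2: regular multipliers.} Rescale time so that $T=2\pi$, and write $\langle\cdot\rangle$ for the mean over a period. Consider complex sequences $g=(g_n)_{n\in\Z}$ with $g_{-n}=\bar g_n$ and $g_n\to0$, with the supremum norm. They act on $X$ as compact Fourier multipliers. Given a compatible function $\tilde A$, call $g$ \emph{regular} if $I-g(\tilde A+I)$ is invertible on $X^S$. This is an open condition.

For $c>-1$, let $g^c=(d/dt+1+c)^{-1}$. With the path of Lemma \ref{L3}, the operator
\[
I-g^{c(w)}(A+I+F(w))=g^{c(w)}\big(\cL+c(w)-F(w)\big)
\]
is invertible on $X^S$. Also $\|g^{c}-\Pi_Mg^{c}\|\le1/M$. We can therefore enlarge $M$ so that the following statements hold for all compatible $\tilde A$ in a uniform neighbourhood of $A$.
\begin{itemize}
\item[(R1)] The operators $I-\Pi_Mg^{c(w)}(\tilde A+I+F(w))$ have uniformly bounded inverses on $X^S$.
\item[(R2)] For $c=c_0,c_1$, the segment from $g^{c}$ to $\Pi_Mg^{c}$ consists of regular multipliers.
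\item[(R3)] $\|\tilde A\|<c_1$, and $d/dt-\tilde A$ has exactly one eigenvalue in $|\lambda|\le|c_0|$, counting multiplicity.
\end{itemize}

\textbf{Step 3: decomposition of $F(w)$.} Choose a compatible trigonometric polynomial $A'$, close to $A$ in $C^\infty$, whose mean is diagonalizable over $\CC$. To do so, take a partial Fourier sum of $A$ and perturb its mean within the commutant of $H$. The commutant is a product of matrix algebras over the reals, complex numbers and quaternions, so diagonalizable matrices are dense in it. Let $P_\nu$ be the spectral projection of $\langle A'\rangle+I$ for the eigenvalue $\nu$.

For $n\in\Z$, let $\mathcal E_n$ be the complex space of matrix trigonometric polynomials $C$ of degree at most $M$ such that
\[
hC(t-\theta_h)h^{-1}=e^{in\theta_h}C(t),\qquad h\in H.
\]
Equivalently, $e^{int}C(t)$ is compatible. This space depends only on $n$ modulo $|H|$. Define operators on the real space $X_M$ by
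\[
\Phi(C,C')p=2\Re\big(\overline{C(t)}\,\langle C'p\rangle\big),
\]
where the bar denotes entrywise conjugation. We claim that $\mathcal F_M$ lies in the real span of the operators $\Phi(C,\zeta P_\nu C)$, where $C\in\bigcup_n\mathcal E_n$ and $\zeta\in\CC$ satisfies
\begin{equation}\label{zeta}
\zeta(\nu-\nu')\notin\R\quad\text{for all }\nu'\in\operatorname{spec}(\langle A'\rangle+I)\cup\{0\},\ \nu'\ne\nu .
\end{equation}

Condition \eqref{zeta} excludes finitely many lines, and $\sum_\nu P_\nu=I$. So the span contains $\Phi(C,\zeta C)$ for all $\zeta\in\CC$. By polarization, for $C,C'\in\mathcal E_n$ it contains
\[
\Phi(C,C')=\frac14\sum_{l=0}^3\Phi\big(C+i^lC',\,i^{-l}(C+i^lC')\big).
\]
Any $F\in\mathcal F_M$ has the form $Fp=\sum_{|m|,|n|\le M}e^{imt}F_{mn}\langle e^{-int}p\rangle$, with $hF_{mn}h^{-1}=e^{i(m-n)\theta_h}F_{mn}$. Both $e^{-imt}I$ and $e^{-int}F_{mn}$ belong to $\mathcal E_m$, and $F=\frac12\sum_{m,n}\Phi(e^{-imt}I,e^{-int}F_{mn})$. This proves the claim.

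Choosing a basis from the spanning set, we obtain a finite sum
\begin{equation}\label{F}
F(w)=\sum_j\Phi\big(C_j,z_j(w)P_{\nu_j}C_j\big),\qquad C_j\in\mathcal E_{n_j}.
\end{equation}
Each $z_j$ is continuous, vanishes at $w=0,1$, and takes values in a line $\R\zeta_j$, where $(\zeta_j,\nu_j)$ satisfies \eqref{zeta}.

\medskip
\textbf{Step 4: the perturbed system.} Let $\mathcal D$ and $D(\cdot)$ be given by Lemma \ref{A1}, and let $d$ bound the degrees of $A'$ and of the elements of $\mathcal D$. Adding multiples of $|H|$, arrange that $n_1>10(M+d)$ and $n_{j+1}>10n_j$. Put
\[
R(t)=\sum_j2\Re\big(e^{in_jt}C_j(t)\big),\qquad \tilde A=A'+\eps R+D(A'+\eps R).
\]
Then $\tilde A$ is compatible, and $\tilde A-\eps R$ has degree at most $d$ and mean $\langle A'\rangle$.

Take first $A'$ close to $A$, and then $\eps>0$ small. This makes $\tilde A$ arbitrarily close to $A$ in $C^\infty$. By Lemmas \ref{A1} and \ref{A2}(b), $\tilde A$ is the linearization along the continuation of $x_*$ for a field $\tilde f\in\mathcal X$ arbitrarily close to $f$. By (R3), this solution is nondegenerate and $c_0,c_1$ are end values for it. It remains to show that $\tilde f\in\mathcal O$ for small $\eps$.

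\medskip
\textbf{Step 5: a regular path.} Define $g(w)$ by
\[
g_n=g_n^{c(w)}\quad(|n|\le M),\qquad g_{n_j}=\bar g_{-n_j}=\frac{z_j(w)}{\eps^2+\nu_jz_j(w)},\qquad g_n=0\quad\text{otherwise}.
\]
By \eqref{zeta}, for $\nu'\neq\nu_j$ as in that condition, the number $\eps^2+(\nu_j-\nu')z_j$ is nonzero and has modulus at least $\kappa|z_j|$, with $\kappa>0$ independent of $\eps$ and $w$. In particular, $g(w)$ is a continuous path from $\Pi_Mg^{c_0}$ to $\Pi_Mg^{c_1}$.

Let $p\in X^S$ satisfy $p=g(w)(\tilde A+I)p$. Then $p=p_0+\sum_j2\Re(p_je^{in_jt})$, with $p_0\in X_M\cap X^S$ and $p_j\in\CC^N$. A signed sum of three of the $n_j$, with repetitions allowed, has modulus at least $n_1$. The same holds for a signed sum of two, except for $n_j-n_j$. Consequently, the harmonic $n_j$ and the low harmonics of the equation are exactly
\begin{align*}
p_j&=g_{n_j}\big((\langle A'\rangle+I)p_j+\eps\langle C_jp_0\rangle\big),\\
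p_0&=\Pi_Mg^{c(w)}\Big((\tilde A+I)p_0+\sum_j2\Re\big(\overline{C_j}\,\eps p_j\big)\Big).
\end{align*}
The first equation gives, uniformly in $w$,
\[
\eps p_j=\sum_\nu\frac{\eps^2z_j}{\eps^2+(\nu_j-\nu)z_j}P_\nu\langle C_jp_0\rangle=\big(z_jP_{\nu_j}+O(\eps^2)\big)\langle C_jp_0\rangle .
\]
By \eqref{F}, the second equation becomes
\[
\big(I-\Pi_Mg^{c(w)}(\tilde A+I+F(w))\big)p_0=O(\eps^2\|p_0\|).
\]
For small $\eps$, (R1) implies $p_0=0$, and then $p=0$. So $g(w)$ is regular.

\medskip
\textbf{Step 6: conclusion.} Add the two segments from (R2) and reparametrize. We get a path of regular multipliers from $g^{c_0}$ to $g^{c_1}$, with $g_0(w)=1/(1+c(w))$ for a continuous function $c(w)\in[c_0,c_1]$.

Regularity is open and the path is compact, so two small changes are allowed. First, replace $g_n(w)$ by $g_n^{c(w)}$ for all sufficiently large $|n|$. Second, perturb the finitely many remaining plane curves $g_n(w)$, $n\ge1$, so that they avoid zero, keeping their endpoints and the relation $g_{-n}=\bar g_n$.

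The multiplier $B_n(w)=g_n(w)^{-1}-in-1$ now equals $c(w)$ for large $|n|$, and equals $c_0$ and $c_1$ at the two ends for all $n$. It defines an admissible path whose only gain is $I$. The operator
\[
d/dt-\tilde A+B(w)=g(w)^{-1}\big(I-g(w)(\tilde A+I)\big)
\]
is invertible on $X^S$. By Lemma \ref{L2}, $\tilde f\in\mathcal O$. \qed

\subsection{Proof of Corollary \ref{C}}

A nontrivial irreducible representation has no nonzero $H$-fixed vector, which gives (a). By Burnside's theorem, a group of odd order has no nontrivial real-valued irreducible complex character \cite{Isa}. So there are no odd representations, which gives (b).

For (c), recall the Frobenius--Schur formula \cite[Ch.~4]{Isa}: the sum of the irreducible degrees, weighted by their indicators, equals the number of solutions of $\gamma^2=e$. If $|\Gamma|$ is even, this number exceeds one. Hence $\Gamma$ has a nontrivial absolutely irreducible real representation $U$. Let $V=\R^2\oplus U$, with the trivial action on $\R^2$. Take the product of a planar system with a stable hyperbolic cycle and the system $\dot\eta=\eta$ on $U$. Then $H=\Gamma$ and $E^+\cong U$. By absolute irreducibility, the corresponding eigenvalue of $-\cL$ stays real under small equivariant perturbations. So $U$ remains odd, and Theorem \ref{T1} applies. \qed

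\subsection{Proof of Theorem \ref{T3}}

The substitution $p=e^{i\omega t}\eta(t)$ turns $\cL$ into $d/dt-L$. Split $X$ into the $H$-invariant blocks
\[
Y_m=\{\eta_1\cos m\omega t+\eta_2\sin m\omega t:\ \eta_1,\eta_2\in V\},\qquad m\ge0.
\]
Then $Y_0\cap X^S=V_S$.

Suppose that a control with gains $b_j\in\CC$ stabilizes the wave. For real $\lambda$, the restriction of $\cQ(\lambda)$ to $V_S$ is $\mu(\lambda)-L$, where
\[
\mu(\lambda)=\lambda+\sum_jb_je^{-(\lambda+i\omega)s_j}(1-e^{-\lambda\tau_j}).
\]
The curve $\mu(\lambda)$, $\lambda>0$, avoids $\Sigma_S$ and joins $0$ to infinity. This proves necessity.

Conversely, assume that the criterion holds. By nondegeneracy, $\det_\R(\mu-L)|_{V_S}$ has a simple zero at $0$ along the real axis. So near $0$ the set $\Sigma_S$ is a smooth arc transverse to that axis, and one of its sides lies in the unbounded component. We can therefore choose end values $c_0,c_1$ that are joined by a path $\mu_0(w)$ in $\CC\setminus\Sigma_S$.

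For $m\ge1$, join $c_0$ to $c_1$ by a path $\mu_m(w)$ in $\CC$ such that $\mu_m(w)+im\omega$ avoids the finitely many eigenvalues of the real matrix $L$. The endpoints have this property because $\cL+c_0$ and $\cL+c_1$ are invertible. For large $m$, take $\mu_m$ to be the real segment $c(w)$.

Let $B(w)$ multiply the coefficient of $e^{i(1+m)\omega t}$ in $p$ by $\mu_m(w)$ for $m\ge0$, and that of $e^{i(1-m)\omega t}$ by $\overline{\mu_m(w)}$ for $m\ge1$. This is an admissible path with gains $I$ and $iI$. On $V_S$, the operator $\cL+B=\mu_0-L$ is invertible. On $Y_m$, $m\ge1$, the operator $J=(m\omega)^{-1}d/dt$ commutes with $L$ and satisfies $J^2=-I$. Hence
\[
\cL+B=\Re\mu_m+(m\omega+\Im\mu_m)J-L
\]
is invertible there as well. Lemma \ref{L2} completes the proof. \qed

\subsection{Proof of Theorem \ref{T4}}

\textbf{Step 1: the reduced operators.} Consider the real-linear map $L=\hat\alpha-D\Psi(z)$ on $W_k\otimes\CC$. Let $\Sigma$ be the set of $\mu\in\CC$ for which $\mu-L$ is singular. On the line $\{uz:u\in\CC\}$, the map is $u\mapsto-\hat\alpha(u+\bar u)$. This block has the eigenvalues $0,-2\hat\alpha$ and contributes the circle $|\mu+\hat\alpha|=\hat\alpha$ to $\Sigma$. For $k=3$ there are no other blocks. For $k=1,2$, differentiation of \eqref{Psi} gives the following ones.
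\begin{itemize}
\item Type $D_3$. We have $L\eta=5\eta-\bar\eta$ for $\eta_1+\eta_2+\eta_3=0$. The eigenvalues are $4$ and $6$, and the contribution to $\Sigma$ is $|\mu-5|=1$.
\item Type $\Z_3$. On the vectors $u_1(1,1,1)+u_2\bar z$, we have $L(u_1,u_2)=(2u_1+2\bar u_2,\,2\bar u_1-4u_2)$. The singularity condition is $(\mu-2)(\bar\mu+4)=4$. Its only solutions are $\mu=-1\pm\sqrt{13}$, and these are also the eigenvalues.
\item Type $D_2$. The map is $u\mapsto4u$ on $\{u(1,-1,0)\}$, and $u\mapsto-2\bar u$ on $\{u(0,0,1)\}$.
\end{itemize}
Thus, for all the types in part (a),
\begin{equation}\label{good}
\begin{gathered}
\Sigma\text{ does not meet the line }\Re\mu=1,\\
\text{and the only eigenvalue of $L$ in the closed unit disc is a simple zero.}
\end{gathered}
\end{equation}

\textbf{Step 2: proof of (a).} Write \eqref{vdp} in Li\'enard form,
\[
\dot x=\big(\alpha+\tfrac a2\Delta\big)x-\tfrac13x^3-y,\qquad \dot y=x,
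\]
and use the gain $K=\operatorname{diag}(I,0)$. Differentiating the first equation turns an $\emptyset$-control with gains $b_jK$ into a control of the form stated in (a). It also identifies the Floquet solutions of the two forms, including the generalized ones.

We apply Lemma \ref{L1} with $\beta=0$ to the operators $K(c+\rho Z_{T/4})$, where $(c,\rho)$ runs along the polygon
\[
(0,0)\to(r^2,0)\to(r^2,1)\to(\alpha+2,1)\to(\alpha+2,0).
\]
For condition (ii), let $(p,q)$ lie in the kernel of $\cL+\lambda+(\alpha+2)K$, $\Re\lambda\ge0$. Take the real part of the inner product with $(p,q)$. Since $-\Delta\ge0$ and $x_*^2\ge0$, we get $p=0$. The first equation then gives $q=0$.

For condition (i), eliminate $q$. The second equation determines the mean of $p$, and the mean of the first equation determines the mean of $q$. So it suffices to verify (i) for the operator
\[
\mathcal N=\partial_t+\partial_t^{-1}+c+\rho Z_{T/4}-\alpha-\tfrac a2\Delta+\Pi x_*^2
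\]
on functions of zero mean, where $\Pi$ removes the mean. The last term is $O(r^2)$. The other terms act on the $n$th harmonic of $W_j$ as multiplication by
\[
d_{nj}=i\Big(n\omega-\frac1{n\omega}\Big)+c+\rho(-i)^n+ja-\alpha .
\]
For small $r$, $|n|\ge2$ and $\rho\in[0,1]$, we have $|\Im d_{nj}|\ge1$. On the third side of the polygon we also have $|\Im d_{\pm1,j}|\ge1/2$, so $\mathcal N$ is invertible there. On the fourth side, $(\mathcal Np,p)_X\ge\|p\|^2$.

On the first two sides, and also for $\rho=0$ and complex $c$ with $|c|\le r^2$, the numbers $d_{nj}$ with $(n,j)\ne(\pm1,k)$ stay uniformly away from zero. By \eqref{branch}, the Schur complement of $\mathcal N$ on the first harmonic of $W_k$ is
\[
c-i\rho-r^2L+O(r^4).
\]
On the second side, this equals $r^2(\mu-L+O(r^2))$ with $\Re\mu=1$. It is invertible because, by \eqref{good}, $(\mu-L)^{-1}$ is bounded on that line.

For $\rho=0$, regard the Schur complement as a matrix depending holomorphically on $c$. By \eqref{good} and Rouch\'e's theorem, its determinant has exactly one zero in $|c|\le r^2$, counting multiplicity. This zero is $c=0$, since $\dot x_*$ lies in the kernel there. Hence the kernel at $c=0$ is one-dimensional, and $\|\mathcal N^{-1}\|=O(1/c)$ on the first side. This proves (i), and (a) follows.

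\medskip
\textbf{Step 3: proof of (b).} For $k=1$, the subspace
\[
x=p\,\frac{v_1+v_2}2+q\,\frac{v_1-v_2}2
\]
is invariant. As noted in \cite{BHKR}, $p$ and $q$ satisfy two identical uncoupled Van der Pol equations. For $k=2$, multiply by $v_1v_2v_3$. This gives a torus of $T$-periodic solutions, on which the phase differences $0$ and $T/4$ give the types $D_4$ and $\Z_4$. Every $\emptyset$-control vanishes on the whole torus, so it cannot stabilize these solutions.

Consider the type $D_2$. At $r=0$, the eigenvalues of $-\cL$ on the $n$th harmonic are $\lambda-in$, where $\lambda^2-(k-j)a\lambda+1=0$. For $j\ne k$, these roots satisfy $\Re\lambda\ne0$ and $|\Im\lambda|<1$. By first order perturbation theory \cite[Ch.~XVI]{GSS}, the eigenvalue $0$ splits into $\frac12r^2\ell+o(r^2)$, where $\ell$ runs over the eigenvalues $0,-8,4,4,2,-2$ of $L$. Hence the solution is nondegenerate.

The group $H\cong\Z_2^4$ contains an element $h$ with $\theta_h=0$ that acts on $W_k$ by $(z_1,z_2,z_3)\mapsto(z_1,z_2,-z_3)$. It also contains $-I$, with the shift $T/2$. So
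\[
Y=\{p:\ \hat hp=-p,\ Z_{T/2}p=-p\}
\]
is a sum of nontrivial isotypic components. It contains only odd harmonics. Therefore, at $r=0$, the only real eigenvalue of $-\cL$ on $Y$ is $0$, with the two-dimensional eigenspace $\{u(0,0,1)\}$. It splits into the real eigenvalues $\pm r^2+o(r^2)$. Hence $E^+\cap Y$ is one-dimensional, so it is an odd representation. Theorem \ref{T1} applies.

\medskip
\textbf{Step 4: proof of (c).} The operator $P$ is the identity on $W_0$. At $\alpha=2a$, $T=2\pi$, the characteristic function of the zero solution on $W_0$, under the second control, is
\[
\chi_b(\lambda)=\lambda^2-2a\lambda+1+b\lambda(1+e^{-\pi\lambda}).
\]
Under the first control it is $\chi_0$. Both zeros of $\chi_0$ lie in the half-strip $\Re\lambda>0$, $|\Im\lambda|<1$. For $b\ge0$, there are no zeros on the boundary of this half-strip. Indeed, $\chi_b(0)=1$, $\chi_b(i)=-2ai$, and
\[
\Im\frac{\chi_b(\lambda)}{\lambda}=
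\begin{cases}
s-1/s-b\sin\pi s<0, & \lambda=is,\ 0<s<1,\\
1-|\lambda|^{-2}>0, & \lambda=s+i,\ s>0.
\end{cases}
\]
The rest of the boundary is covered by conjugation. The zeros in the half-strip remain bounded for bounded $b$, so there are two of them for every $b\ge0$. By continuity of the monodromy operator, the small periodic solutions have multipliers outside the unit circle. \qed

\section{Conclusions}\label{S5}

For a nondegenerate periodic solution with finite symmetry, the odd representations determine which symmetries a control of the form \eqref{control} must use. This holds for all systems if the equivariant gains may depend on the state, and for generic systems if they are constant real scalars. Rotating waves under complex scalar gains obey a different exact criterion. In the Van der Pol cube near onset, the ${}^+D_3$ branches can be stabilized without breaking any symmetry, although the controls of \cite{BHKR} fail for them.

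The stabilization is local, and we give no bound on the number of delays or the size of the gains. Genericity in Theorem \ref{T2} refers to all equivariant vector fields. We have not determined whether the theorem holds within the class of networks with a fixed coupling graph.

\section{Appendix}

Here we prove the two lemmas used to pass from matrix functions to gains and vector fields.

\begin{lemma}\label{A1}
There is a finite-dimensional space $\mathcal D$ of real compatible trigonometric polynomials of zero mean with the following property. For each continuous compatible $A'$ uniformly close to $A$, there are $D(A')\in\mathcal D$ and a zero mean solution $p(A')\in\mathbb H^1\cap X^H$ of
\[
\dot p=(A'+D(A'))p.
\]
Both depend continuously on $A'$, with $D(A)=0$ and $p(A)=\dot x_*$.
\end{lemma}

\begin{proof}
We first show that the functions $D\dot x_*$, where $D$ is a compatible trigonometric polynomial of zero mean, are dense in $X^H$. Let $\psi\in X^H$ be orthogonal to all of them. The matrix function $\psi\dot x_*^{\mathsf T}$ is compatible, and so is each of its harmonics. Taking $D$ to be these harmonics shows that $\psi\dot x_*^{\mathsf T}$ is constant. If the constant were nonzero, $\dot x_*$ would be parallel to a fixed vector, which is impossible for a closed trajectory. Since $\dot x_*$ never vanishes, $\psi=0$.

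The operator $\cL$ maps the zero mean functions of $\mathbb H^1\cap X^H$ onto a closed subspace of finite codimension in $X^H$. Hence $(p,D)\mapsto\cL p-D\dot x_*$ is onto $X^H$ when $D$ ranges over a suitable finite-dimensional space $\mathcal D$. This map is the derivative of $\dot p-(A+D)p$ at $(\dot x_*,0)$. The implicit function theorem completes the proof.
\end{proof}

\begin{lemma}\label{A2}
\begin{itemize}
\item[(a)] Every smooth compatible function $C(t)$ equals $K(x_*(t))$ for some equivariant gain $K$.
\item[(b)] Let $\tilde A$ be compatible and close to $A$ in $C^\infty$. Let $p\in X^H$ be a zero mean solution of $\dot p=\tilde Ap$ that is close to $\dot x_*$ in $\mathbb H^1$. Then some $\tilde f\in\mathcal X$ has a $T$-periodic solution $\tilde x\in X^H$ with $D\tilde f(\tilde x(t))=\tilde A(t)$. Moreover, $(\tilde f,\tilde x)\to(f,x_*)$ in $C^\infty$ as $(\tilde A,p)\to(A,\dot x_*)$.
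\end{itemize}
\end{lemma}

\begin{proof}
Choose an $H$-invariant tubular neighbourhood of the trajectory that is disjoint from its images under $\Gamma\setminus H$. Let $\chi$ be a smooth $H$-invariant cutoff function, supported in the tube and equal to one near the trajectory. An $H$-equivariant map supported in the tube extends to a $\Gamma$-equivariant map supported in the images of the tube.

(a) Let $t(x)$ be the time parameter of the point of the trajectory nearest to $x$. Then $t(hx)=t(x)+\theta_h$. So $\chi(x)C(t(x))$ is $H$-equivariant, and we extend it.

(b) Let $\tilde x$ be the primitive of $p$ with the same mean as $x_*$. It belongs to $X^H$, and the equation for $p$ shows that it is close to $x_*$ in $C^\infty$. Now let $t(x)$ refer to the nearest point of $\tilde x$. Put
\[
e(t)=p(t)-f(\tilde x(t)),\qquad E(t)=\tilde A(t)-Df(\tilde x(t)),
\]
so that $\dot e=Ep$. The vector field
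\[
f_1(x)=\chi(x)\Big(e(t(x))+E(t(x))\big(x-\tilde x(t(x))\big)\Big)
\]
is $H$-equivariant and tends to zero in $C^\infty$. Along $\tilde x$, we have $f_1=e$ and $Df_1=E+(\dot e-Ep)\,dt=E$. Extend $f_1$ equivariantly and put $\tilde f=f+f_1$.
\end{proof}

\end{document}
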